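# Attaining the Sharpe Ratio in High Dimensions: A Square-Root Law for Factor Models with Sparse Error Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to earn the maximum Sharpe Ratio out of sample when the errors of a factor model have a sparse precision matrix and diverging covariance eigenvalues. There are $p\ge n$ assets, $n$ observations and $K$ observed factors. The error precision matrix has at most $s$ nonzero entries per row, and the error covariance has eigenvalues of order at most $r$. We find the minimax relative loss of Sharpe Ratio up to constants, at every signal strength. In the leading case it is $[K+\min(rs^2\log p,\ s\sqrt{p\log p})]/n$, truncated at one. We show that: (1) with $s$ and $K$ bounded and $r$ unrestricted, the maximum Sharpe Ratio can be attained if and only if $p\log p=o(n^2)$; (2) in the same model its value can be estimated whenever $\log p=o(n)$; and (3) a polynomial-time rule attains the minimax rate without knowing $s$, $r$ or the signal strength.

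## 1 Introduction

An investor may know how large the best Sharpe Ratio is and still be unable to find a portfolio that earns it. Caner, Medeiros and Vasconcelos (2023), henceforth CMV, study both problems. Their factor model has two distinctive features: the precision matrix of the errors is sparse, and the largest eigenvalue of the error covariance may diverge.

CMV estimate Sharpe Ratios with $p$ far larger than $n$. Their results on estimated portfolios, however, need their Assumption 9, which forces $p=o(\sqrt n)$. This leaves open whether earning the Sharpe Ratio is really harder than estimating it, and by how much.

We answer both questions. The difficulty is real, and it comes from the interaction of the two features above. Even with a bounded number of links per asset, the sample size needed is of order $\sqrt{p\log p}$. This remains true if expected returns and loadings are known. A new estimator attains this order.

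The table summarizes the case of bounded $s$ and $K$, strong signal and unrestricted error eigenvalues.

| Task | Sample size | Result |
|---|---|---|
| Estimate the maximum Sharpe Ratio or the minimum variance | $n\gg\log p$ suffices | Theorem 3 |
| Attain the minimum variance when the links are known (Gaussian, no factors) | $n\to\infty$ suffices | Theorem 4 |
| Attain either optimum when the links are unknown | $n\gg\sqrt{p\log p}$ is necessary and sufficient | Theorems 1 and 2 |

### 1.1 Why a Square Root Appears

A network of bounded degree can make a cluster of $r$ assets move together. The market can therefore contain about $p/r$ weak factors that are generated by the network itself.

A link of size $n^{-1/2}$ between a cluster and another asset cannot be detected. But $r$ such links into one cluster add up in a diversified portfolio. Ignoring them costs a fraction $r/n$ of the Sharpe Ratio, while estimating one hedge per cluster costs $p/(rn)$. The smaller of these costs peaks at $r=\sqrt p$. Our lower bound shows that no procedure escapes this tradeoff.

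### 1.2 Earlier Work and Main Takeaways

Nodewise regression is due to Meinshausen and Bühlmann (2006), and Callot et al. (2021) apply it to portfolios. Ao, Li and Zheng (2019) obtain mean-variance efficiency when $p<n$. For $p>n$, Ding, Li and Zheng (2021), Lee and Seregina (2024) and Chang et al. (2026) analyze factor-based portfolios with bounded error eigenvalues. That restriction excludes the phenomenon studied here.

Fan, Weng and Zhou (2019) give minimax rates when the optimal weights are sparse, whereas our weights are dense. Hong, Li and Pan (2026) estimate the value of the Sharpe Ratio when $p>n$. Gaps between estimating and attaining an optimum appear in Kong and Valiant (2018) for regression, and in Da, Nagel and Xiu (2024) for unknown alphas. Our gap persists when all means are known.

Our estimator uses ridge shrinkage. Related constructions are the shrinkage toward a target portfolio of Bodnar, Parolya and Thorsén (2022) and the refined portfolio of Chang et al. (2026). We shrink toward a subspace of nodewise portfolios, and our analysis of that step is in the spirit of Hsu, Kakade and Zhang (2014).

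The closest lower bound is that of Cai, Liu and Zhou (2016). They obtain $s^2\log p/n$ for the squared spectral error of a well-conditioned sparse precision matrix. We borrow their idea of hiding many weak links between two groups of variables. Our proof combines a van Trees argument (Gill and Levit, 1995) with two new ingredients. The first is an information bound for random networks with strongly correlated nodes. The second is a bounded-degree construction that gives the sharp logarithm.

### 1.3 Plan of the Paper

Section 2 gives the model and Section 3 the estimator. Section 4 contains the minimax theorem and its consequences. Supplements A, B and C prove the upper bound, the lower bound and the remaining results.

### 1.4 Notation

The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|x\|_A^2=x'Ax$. The maximum absolute row sum is $\|\cdot\|_{l_\infty}$, and $A^{\circ k}$ is the entrywise power. The vector of ones is $\mathbf 1$. For a subspace $V$, $\Pi_V$ is the orthogonal projector onto its **complement** $V^\perp$. Positive constants $c,C$ may change from line to line. They depend only on the fixed constants $M,C_0,\epsilon$ introduced below.

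## 2 Factor Model and Nodewise Regression on Residuals

We observe excess returns $y_t\in\mathbb R^p$ and factors $f_t\in\mathbb R^K$, with $K\ge0$ and $4\le n\le p$:
$$y_t=\alpha+Bf_t+u_t,\qquad t=1,\dots,n.$$
Let $\mu=\mathbb Ey_t$, $\Sigma=\operatorname{cov}(u_t)$, $\Omega=\Sigma^{-1}$ and $\Sigma_f=\operatorname{cov}(f_t)\succ0$. Put $\Sigma_y=B\Sigma_fB'+\Sigma$ and $\Gamma=\Sigma_y^{-1}$.

We include an intercept, as CMV do in their simulations. Without it, $\mu'\Gamma\mu\le(\mathbb Ef_t)'\Sigma_f^{-1}\mathbb Ef_t$. Under their assumptions this is $O(K)=o(p)$, so their condition $\mu'\Gamma\mu\ge cp$ could not hold.

For $b\in\{\mu,\mathbf 1\}$ define
$$w_b=\Gamma b,\qquad \theta_b=b'\Gamma b,\qquad R_b(w)=1-\frac{b'w}{\sqrt{\theta_b}\,\|w\|_{\Sigma_y}},$$
with $R_b(0)=1$. The regret $R_\mu(w)$ is the fraction of the maximum Sharpe Ratio $\sqrt{\theta_\mu}$ that $w$ loses out of sample. If $\mathbf 1'w=1$, then $1-R_{\mathbf 1}(w)$ is the volatility of the global minimum-variance (GMV) portfolio divided by that of $w$.

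### 2.1 Assumptions and a First Result

Fix $M\ge100$. A centered vector $\xi$ is called sub-Gaussian if $\mathbb Ee^{v'\xi}\le e^{M\operatorname{var}(v'\xi)}$ for all $v$.

**Assumption 1.** The pairs $(f_t,u_t)$ are i.i.d. The vectors $u_t$ and $f_t-\mathbb Ef_t$ are independent, centered and sub-Gaussian.

**Assumption 2.** (i) Each row of $\Omega$ has at most $s$ nonzero entries. (ii) $\operatorname{Eigmin}(\Sigma)\ge1/M$ and $\max_j\Sigma_{jj}\le M$. (iii) $\operatorname{Eigmax}(\Sigma)\le Mr$, where $1\le r\le p$.

**Assumption 3.** $\|\mu\|^2\le Mp$, and the eigenvalues of $p^{-1}\Sigma_f^{1/2}B'B\Sigma_f^{1/2}$ lie in $[1/M,M]$.

**Assumption 4.** For the vector $b$ under study and some $\kappa\ge1$,
$$p\,(1+w_b'B\Sigma_fB'w_b)\le M\kappa\,\theta_b .$$

Assumption 2(iii) imposes nothing when $r=p$. Assumption 4 only indexes signal strength, since it holds for some $\kappa$ whenever $b\ne0$. Without factors, one can take $\kappa$ of order $\max(1,p/\theta_b)$.

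CMV assume $\theta_b\ge cp$. Under that condition one can take $\kappa\le Cr$. If also $K=0$ or $\Sigma_f^{1/2}B'\Omega B\Sigma_f^{1/2}\succeq cpI$, one can take $\kappa\le C$; see (A.3). We call bounded $\kappa$ the *strong-signal* case.

Split the sample into four parts of size $m=\lfloor n/4\rfloor$. On the first part, least squares gives $\hat\alpha$, $\hat B$ and the residual covariance $\hat\Sigma$, with divisor $m-K-1$. Let $\nu=C_0\sqrt{\log p/n}$, where $C_0$ is large enough in terms of $M$. Following CMV, compute
$$\hat C_j\in\arg\min_{x:\,x_j=1}\{x'\hat\Sigma x+2\nu\|x\|_1\},\qquad \hat\tau_j^2=e_j'\hat\Sigma\hat C_j .$$
Form the matrix with rows $\hat C_j'/\hat\tau_j^2$. As in Yuan (2010), let $\hat\Omega$ be a symmetric matrix closest to it in $\|\cdot\|_{l_\infty}$, which is found by a linear program. Here and below, an estimate is set to zero if an inverse that it requires does not exist.

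**Lemma 1.** *Suppose that Assumptions 1 and 2(i)–(ii) hold and $K+s^2\log p\le cn$. Given any factor realization with a full-rank design, with probability at least $1-1/p$,*
$$\|\hat\Omega-\Omega\|\le Cs\sqrt{\log p/n}.$$

## 3 A Hedged Precision Matrix Estimate for the Returns

Lemma 1 does not involve $r$. However, a small error in the weights can carry large risk if it points along a leading eigenvector of $\Sigma$. We use the sample covariance to hedge such errors.

### 3.1 Algorithm

Let $\bar y_k$ and $S_k$ be the sample mean and covariance of returns on part $k$, with divisor $m$.

1. On part 1, compute $\hat\alpha$, $\hat B$ and $\hat\Omega$.
2. On part 2, compute least-squares loadings $\check B$. Let $V$ be the column space of $(\hat\Omega\mathbf 1,\ \hat\Omega\hat\alpha,\ \hat\Omega\hat B,\ \check B)$.
3. For $\lambda=1,2,4,\dots,2^{\lceil\log_2p\rceil}$, form $\hat\Gamma_\lambda=(S_3+\lambda\Pi_V)^{-1}$. Let $W$ be the span of all the vectors $\hat\Gamma_\lambda\mathbf 1$ and $\hat\Gamma_\lambda\bar y_3$.
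4. Set $\hat\Gamma=(S_4+p\,\Pi_W)^{-1}$, $\hat w_{\mathbf 1}=\hat\Gamma\mathbf 1$ and $\hat w_\mu=\hat\Gamma\bar y_4$.

### 3.2 Rate of Convergence

Put $h=\min(\kappa,r)$ and
$$\rho=\min\left\{1,\ \frac{K+\kappa+\min\left(hrs^2\log p,\ \ s\sqrt{hp\log p}\right)}{n}\right\}.\tag{1}$$

**Theorem 1.** *Under Assumptions 1–4, for $b\in\{\mu,\mathbf 1\}$,*
$$\mathbb E\min\left\{1,\ \frac{\|\hat w_b-w_b\|_{\Sigma_y}^2}{\theta_b}\right\}\le C\rho\qquad\text{and}\qquad \mathbb ER_b(\hat w_b)\le C\rho .$$

**Remarks:**

1. The algorithm runs in polynomial time and does not use $s$, $r$ or $\kappa$.
2. Assumption 8 of CMV, which they use to estimate Sharpe Ratios, already implies $\rho\to0$. In our setting their Assumption 9 can therefore be dropped.
3. CMV allow serial dependence and heavier tails than Assumption 1. For stationary, geometrically $\beta$-mixing data, keeping every $\lceil C\log n\rceil$th observation gives a sample within total variation $1/n$ of an i.i.d. one. Theorem 1 then holds with $n/\log n$ in place of $n$.

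## 4 Sharpe Ratio Analysis with More Assets than Observations

### 4.1 The Minimax Out-of-Sample Sharpe Ratio

Let $\mathcal P_b$ be the set of distributions that satisfy Assumptions 1–4. The following is our main result.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Suppose that $s\ge11$, $K\le p/4$, $hs^2\le p^{1-\epsilon}$ and $p\ge p_0(\epsilon)$. Then*
$$c\rho\ \le\ \inf_{\hat w}\ \sup_{\mathcal P_\mu}\ \mathbb ER_\mu(\hat w)\ \le\ C\rho,$$
*where the infimum is over all functions of the sample. The lower bound already holds for Gaussian data. If $\kappa=1$, the same bounds hold for $R_{\mathbf 1}$ over $\mathcal P_{\mathbf 1}$.*

**Corollary 1.** *Under the conditions of Theorem 2, with $\kappa$ bounded, the maximum Sharpe Ratio is uniformly asymptotically attainable if and only if*
$$K+\min\left(rs^2\log p,\ s\sqrt{p\log p}\right)=o(n).$$
*The same holds for the minimum variance. If $s$ and $K$ are bounded and $r=p$, the condition is $p\log p=o(n^2)$.*

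**Remarks:**

1. The three terms in (1) are the costs of learning the loadings, the means and the network. The lower bound for the third holds even when $\mu$, $B$ and $\Sigma_f$ are known.
2. The $K$ factor eigenvalues of order $p$ cost only $K/n$. With strong signal, the hardest error eigenvalues are of intermediate size, $\sqrt{p/(s^2\log p)}$. Allowing larger ones does not change the rate.
3. When $\kappa$ is of order $r$, the network term is $\min(r^2s^2\log p,\ s\sqrt{rp\log p})/n$. A quadratic dependence on $r$ is then unavoidable in the first regime.

### 4.2 Maximum Sharpe Ratio under the Budget Constraint

Let $F=\mathbf 1'\Gamma\mu$. The supremum $MSR^*$ of the Sharpe Ratio over $\mathbf 1'w=1$ equals $\sqrt{\theta_\mu}$ if $F>0$. It equals $(\theta_\mu-F^2/\theta_{\mathbf 1})^{1/2}$ if $F\le0$ (Maller and Turkington, 2002). In their Section 4.4, CMV leave open whether estimated weights can reach it when $F\le0$ or when the sign of $F$ is unknown.

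Set $\hat F=\mathbf 1'\hat w_\mu$, $\tilde F=\max(\hat F,1/n)$ and
$$\hat w_c=\frac1{\tilde F}\left\{\hat w_\mu+(\tilde F-\hat F)\frac{\hat w_{\mathbf 1}}{\mathbf 1'\hat w_{\mathbf 1}}\right\}.$$
These weights sum to one.

**Corollary 2.** *Suppose that Assumptions 1–4 hold for both choices of $b$, that $\rho\to0$, and that $MSR^*\ge c\sqrt{\theta_\mu}$. Then*
$$\frac{\mu'\hat w_c}{\|\hat w_c\|_{\Sigma_y}}=MSR^*\{1-O_p(\rho)\}.$$

No restriction on the sign of $F$, or on its distance from zero, is needed.

### 4.3 Estimating the Maximum Sharpe Ratio

Use part 1 only. Let $\hat b$ be $\bar y_1$ or $\mathbf 1$, and let $\hat\Sigma_f$ be the sample covariance of the factors. Define a penalized plug-in estimate:
$$\hat\theta_b=\inf_{x\in\mathbb R^K}\left\{(\hat b-\hat Bx)'\hat\Omega(\hat b-\hat Bx)+x'\hat\Sigma_f^{-1}x+\delta_np\,(1+x'\hat\Sigma_f^{-1}x)\right\}.$$

**Theorem 3.** *Let Assumptions 1–4 hold. Suppose that $a_n=\{(K+s^2\log p)/n\}^{1/2}\to0$ and $\delta_n/a_n\to\infty$. Then, for any $r$, with probability approaching one,*
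$$1\le\hat\theta_b/\theta_b\le1+3M\kappa\delta_n .$$

For example, take $p=n^3$, $r=p$, and bounded $K$, $\kappa$ and $s\ge11$. The maximum Sharpe Ratio is then consistently estimable, yet every portfolio rule loses a fixed fraction of it somewhere in the model.

### 4.4 GMV Portfolio: Known Links, and No Eigenvalue Conditions

The next two results take $K=0$ and Gaussian returns, a case covered by the lower bound. The first shows that the polynomial cost in $p$ is due to not knowing where the links are.

**Theorem 4.** *Let Assumptions 1–4 hold with $b=\mathbf 1$. If the support of $\Omega$ is known, there is a rule with $\mathbb ER_{\mathbf 1}\le C\kappa s^2/n$, for all $p$ and $r$.*

The second shows that the square root survives when all eigenvalue and variance bounds are removed.

**Theorem 5.** *There is a rule, depending only on $s$ and the data, such that for every positive definite $\Omega$ with at most $s$ nonzero entries per row,*
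$$\mathbb ER_{\mathbf 1}\le C\,\frac{s\sqrt p\,\log p}{n}\left(\frac{\operatorname{tr}\Omega}{\mathbf 1'\Omega\mathbf 1}\right)^{1/2}.$$

The ratio in parentheses is bounded in our lower-bound models with $\kappa=1$. For bounded ratios, Theorem 5 is therefore optimal up to a factor $\sqrt{\log p}$. Its rule searches over subsets and is not claimed to be computationally efficient.

## 5 Conclusion

We have found the minimax out-of-sample regret in the factor model with sparse error precision and diverging error eigenvalues. With strong signal and bounded $s$ and $K$, a sample of logarithmic size reveals the maximum Sharpe Ratio, but earning it takes order $\sqrt{p\log p}$ observations. Sharp rates under serial dependence and with latent factors remain open.

## Supplement A

This supplement proves Lemma 1 and Theorem 1.

### Part 1

The sub-Gaussian property is preserved by linear maps and independent sums. It implies
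$$\mathbb E(v'\xi)^2(x'\xi)^2\le C\operatorname{var}(v'\xi)\operatorname{var}(x'\xi).\tag{A.1}$$
We use two published inequalities.

**(HW)** (Rudelson and Vershynin, 2013.) Let $\xi$ have independent sub-Gaussian coordinates of variance $\sigma^2$, and let $N$ be an orthogonal projector of rank $k$. For $0<x\le1$,
$$\mathbb P(|\xi'N\xi/k-\sigma^2|>x\sigma^2)\le2e^{-ckx^2}.$$

**(KL)** (Koltchinskii and Lounici, 2017.) Let $\xi_1,\dots,\xi_m$ be i.i.d. sub-Gaussian with covariance $T\preceq I$ and $\operatorname{tr}T\le d\le m$. Put $\hat T=m^{-1}\sum_t\xi_t\xi_t'$. For $1\le x\le m$, with probability at least $1-e^{-x}$,
$$\|\hat T-T\|\le C\sqrt{(d+x)/m}.$$

Combining (KL) with Markov's inequality gives, for any $d\ge\max(1,\operatorname{tr}T)$,
$$\mathbb P\left(\|\hat T-T\|>\tfrac14\ \text{ or }\ \|\bar\xi\|>\tfrac14\right)\le Cd/m.\tag{A.2}$$

The objects $\hat\Omega$, $V$ and $\hat\theta_b$ are invariant under invertible affine changes of the factors. We therefore take $\mathbb Ef_t=0$ and $\Sigma_f=I$, so that $\alpha=\mu$.

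Write $w=w_b$, $\theta=\theta_b$ and $\beta=B'w$. Then $\Sigma w=b-B\beta$, so $(I+B'\Omega B)\beta=B'\Omega b$. By Cauchy–Schwarz,
$$\beta'B'\Omega B\beta\le b'\Omega b\le M^2p.\tag{A.3}$$
Since $B'\Omega B\succeq pI/(M^2r)$, this proves the claims about $\kappa$ in Section 2.1.

**Proof of Lemma 1.** Put $\tau_j^2=1/\Omega_{jj}\in[1/M,M]$ and $C_j=\tau_j^2\Omega e_j$. Then $\Sigma C_j=\tau_j^2e_j$ and $C_j'\Sigma C_j=\tau_j^2$, so $\|C_j\|_1\le M\sqrt s$.

Apply (HW) to the residual projector and the series $x'u_t$, for $x=e_k\pm e_j$ and $x=e_k\pm C_j$. Polarization and a union bound give, with probability at least $1-1/p$,
$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\nu/2,\qquad \max_j\|(\hat\Sigma-\Sigma)C_j\|_\infty\le\nu/2 .$$

Let $\delta=\hat C_j-C_j$, and let $J$ be the support of $C_j$. Since $\delta_j=0$, optimality gives
$$\delta'\hat\Sigma\delta\le3\nu\|\delta_J\|_1-\nu\|\delta_{J^c}\|_1 .$$
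Hence $\|\delta\|_1\le4\sqrt s\|\delta\|$, and
$$\{(16Ms)^{-1}-\nu/2\}\|\delta\|_1^2\le\delta'\hat\Sigma\delta\le3\nu\|\delta\|_1 .$$
Because $s\nu$ is small, $\|\delta\|_1\le Cs\nu$ and $\delta'\hat\Sigma\delta\le Cs\nu^2$. It follows that
$$|\hat\tau_j^2-\tau_j^2|\le\nu/2+(\hat\Sigma_{jj}\,\delta'\hat\Sigma\delta)^{1/2}\le C\sqrt s\,\nu .$$
Thus $\|\hat C_j/\hat\tau_j^2-\Omega e_j\|_1\le Cs\nu$ for all $j$. Symmetrization at most doubles the $l_\infty$ error, and that norm dominates the spectral norm of a symmetric matrix. **Q.E.D.**

### Part 2

Define $\ell(v)=\min\{1,\|v-w\|^2_{\Sigma_y}/\theta\}$. The number $1-R_b(v)$ is the cosine of the $\Sigma_y$-angle between $v$ and $w$. If $\ell(v)<1$, this angle is acute and its squared sine is at most $\ell(v)$. Consequently $R_b(v)\le2\ell(v)$ for every $v$.

**Lemma A.1.** *Suppose that $\theta\ge1/M$. Fix a subspace $V$, a vector $v$ and $\lambda>0$. Let $S$ be the sample covariance of $m$ returns. Let $\bar b$ be their mean if $b=\mu$, and $\mathbf 1$ otherwise. Then $\tilde w=(S+\lambda\Pi_V)^{-1}\bar b$ satisfies*
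$$\mathbb E\ell(\tilde w)\le C\left\{\ell(v)+\frac{\lambda\|\Pi_Vv\|^2}{\theta}+\frac{1+K+\dim V+p/\lambda}{m}\right\}.$$

**Proof of Lemma A.1.** We may assume $\ell(v)<1$, so that $\|v\|_{\Sigma_y}^2\le4\theta$. Put $A=\Sigma_y+\lambda\Pi_V$.

The matrices $\Sigma^{1/2}(\Sigma+\lambda\Pi_V)^{-1}\Sigma^{1/2}$ and $\Sigma^{1/2}(\Sigma+\lambda I)^{-1}\Sigma^{1/2}$ lie between $0$ and $I$. They differ by a matrix of rank at most $\dim V$, and the second has trace at most $Mp/\lambda$. Also $\operatorname{tr}(A^{-1}BB')\le K$. Therefore
$$\operatorname{tr}(A^{-1}\Sigma_y)\le d:=1+K+\dim V+Mp/\lambda .$$

Apply (A.2) to $A^{-1/2}(y_t-\mu)$. Outside an event of probability $Cd/m$, we have $S+\lambda\Pi_V\succeq A/2$. In that case the identity
$$(S+\lambda\Pi_V)(\tilde w-v)=(\bar b-b)-(S-\Sigma_y)v+\Sigma_y(w-v)-\lambda\Pi_Vv$$
gives
$$\tfrac12\|\tilde w-v\|_{\Sigma_y}\le\|\bar b-b\|_{A^{-1}}+\|(S-\Sigma_y)v\|_{A^{-1}}+\|w-v\|_{\Sigma_y}+\sqrt\lambda\,\|\Pi_Vv\| .$$
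The first term on the right has second moment at most $d/m\le Md\theta/m$. By (A.1), the second has second moment at most $Cd\theta/m$. Square, take expectations and divide by $\theta$. **Q.E.D.**

### Part 3

**Proof of Theorem 1.** We may assume that $\rho$ is below a small constant. Since $p\ge n$, this gives $K+\kappa+hs^2\log p\le cn$ and $\theta\ge p/(M\kappa)\ge1/M$. Note also that $\rho\ge\log p/n$.

*Step 1: removing factor exposure.* Let $Z_1,Z_2$ be the designs of parts 1 and 2, with rows $(1,f_t')$. Let $\mathcal E_0$ be the event
$$Z_1'Z_1\succeq mI/2,\qquad Z_2'Z_2\succeq mI/2,\qquad \|\check B-B\|\le\tfrac12\sqrt{p/M}.$$
Given such a $Z_2$, we have $\mathbb E\|\check B-B\|_F^2\le2MKp/m$. So (A.2) and Markov's inequality give $\mathbb P(\mathcal E_0^c)\le C(K+1)/n$.

Let the columns of $O$ be an orthonormal basis of the column space of $B$. On $\mathcal E_0$ define $P=\check B(O'\check B)^{-1}O'$, with $P=0$ if $K=0$. By Assumption 3,
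$$\|P\|\le C,\qquad B'(I-P)=0,\qquad \operatorname{range}(P)\subset V.$$

*Step 2: the nodewise approximation.* Put $g=b-B\beta=\Sigma w$. Assumptions 3 and 4 give $\|g\|^2\le C\kappa\theta$. Assumption 2 gives $\|g\|^2\le Mr\theta$. Thus $\|g\|^2\le Ch\theta$.

Let $\hat g=\hat\alpha-\hat B\beta$ if $b=\mu$, and $\hat g=\mathbf 1-\hat B\beta$ otherwise. In both cases $\hat\Omega\hat g\in V$.

Condition on $Z_1$ and on part 2. On $\mathcal E_0$, the least-squares error $\eta=\hat g-g$ has mean zero and covariance $\omega\Sigma$, where
$$\omega\le2(1+\|\beta\|^2)/m\le C\kappa\theta/(np).$$
Put $\xi=(I-P)\Omega\eta$ and $e=(\hat\Omega-\Omega)\hat g$. Since $B'\xi=0$, $\|\Omega\|\le M$ and $\operatorname{tr}\Sigma\le Mp$, conditionally
$$\mathbb E\|\xi\|_{\Sigma_y}^2=\omega\operatorname{tr}\{\Sigma(I-P)\Omega(I-P)'\}\le C\kappa\theta/n,\qquad \mathbb E\|\eta\|^2\le C\theta .$$
Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the event in Lemma 1. Then $\mathbb P(\mathcal E^c)\le C(K+1)/n$ and
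$$\mathbb E[\|e\|^21_{\mathcal E}]\le C\theta hs^2\log p/n .$$

*Step 3: two comparison portfolios.* Since $\hat\Omega\hat g=w+\Omega\eta+e$, the vectors
$$v_1=w+\xi,\qquad v_2=w+\xi+(I-P)e$$
satisfy $\|\Pi_Vv_1\|\le\|e\|$ and $v_2\in V$. Moreover $\|(I-P)e\|^2_{\Sigma_y}\le Cr\|e\|^2$.

Let $\tilde w_\lambda$ be the vector for $b$ computed in step 3 of the algorithm. Apply Lemma A.1 conditionally on the first two parts, with $\dim V\le2K+2$. The choice $v_1$ gives
$$\mathbb E\ell(\tilde w_\lambda)\le C(K+\kappa+\lambda hs^2\log p+p/\lambda)/n .$$
Some grid point is within a factor two of $\{p/(hs^2\log p)\}^{1/2}\in[1,p]$. At that point the bound is $C(K+\kappa+s\sqrt{hp\log p})/n$.

The choice $v_2$, with the largest $\lambda$, gives $C(K+\kappa+hrs^2\log p)/n$. Hence some deterministic grid point has $\mathbb E\ell(\tilde w_\lambda)\le C\rho$.

*Step 4: adaptation.* This $\tilde w_\lambda$ lies in $W$, and $\dim W\le C\log p$. Apply Lemma A.1 to part 4, with subspace $W$, penalty $p$ and $v=\tilde w_\lambda$. It gives
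$$\mathbb E\ell(\hat w_b)\le C\rho+C(K+\log p)/n\le C\rho .$$
**Q.E.D.**

## Supplement B

This supplement proves the lower bound in Theorem 2. It suffices to obtain each of the three terms in (1), truncated at one. Parts 1–4 treat the network term and Part 5 the other two. All distributions are Gaussian, with $f_t\sim N(0,I)$.

### Part 1

We first build sparse networks with large eigenvalues and bounded variances. Part (i) below is the classical massive Gaussian free field. Part (ii) keeps its large eigenvalue while making most correlations small, which is what gives the sharp logarithm.

**Lemma B.1.** *Let $L=2^q$ and $N=L^3$, where $q\ge0$ is an integer.*

*(i) There is a symmetric $N\times N$ matrix $Q_N$ with at most 7 nonzero entries per row such that*
$$N^{-1}I\preceq Q_N\preceq13I,\qquad \max_x(Q_N^{-1})_{xx}\le2,\qquad Q_N\mathbf 1=\mathbf 1/N .$$

*(ii) There is a symmetric $LN\times LN$ matrix $\tilde Q_N$ with at most 9 nonzero entries per row and the same eigenvalue and variance bounds. There is also an $LN\times L$ matrix $G_N$, with rows of unit length, such that*
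$$G_N'G_N=NI,\qquad \tilde Q_N^{-1}\succeq G_NG_N',\qquad \|(\tilde Q_N^{-1})^{\circ3}\|\le8N^{0.93}.$$

**Proof of Lemma B.1.** (i) Let $T_1,T_2,T_3$ be the coordinate shifts on $(\mathbb Z/L\mathbb Z)^3$, and put
$$Q_N=N^{-1}I+\sum_{i=1}^3(2I-T_i-T_i').$$
Its eigenvalues are $N^{-1}+4\sum_i\sin^2(\pi k_i/L)$, for integers $-L/2<k_i\le L/2$. For $k\ne0$ they are at least $16\|k\|_\infty^2/L^2$. At most $26j^2$ vectors have $\|k\|_\infty=j$. By translation invariance,
$$(Q_N^{-1})_{xx}=\frac{\operatorname{tr}Q_N^{-1}}N\le1+\frac{26(L/2)}{16L}<2 .$$

(ii) Take a cyclic Gray code. This is a bijection $\gamma:\mathbb Z/L\mathbb Z\to\{0,1\}^q$ whose consecutive values differ in one bit. For a site $x=(x_1,x_2,x_3)$ put
$$O_x=\bigotimes_{k=1}^qH^{\gamma_k(x_1)},\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Let $\tilde Q_N$ have $(x,y)$ block $(Q_N)_{xy}O_xO_y'$. It is orthogonally similar to $Q_N\otimes I_L$, and its inverse has blocks $(Q_N^{-1})_{xy}O_xO_y'$. This gives the eigenvalue and variance bounds.

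Let $G_N$ stack the orthogonal matrices $O_x$. Since $Q_N^{-1}\succeq\mathbf 1\mathbf 1'$, we have $\tilde Q_N^{-1}\succeq G_NG_N'$.

If $\gamma(x_1)$ and $\gamma(y_1)$ differ in $D$ bits, each row of $O_xO_y'$ has $2^D$ nonzero entries, all of modulus $2^{-D/2}$. Each row of $\tilde Q_N$ therefore has at most $1+4+2\cdot2=9$ nonzero entries. Each absolute row sum of $(\tilde Q_N^{-1})^{\circ3}$ is at most
$$8L^2\sum_{D=0}^q\binom qD2^{-D/2}=8L^2(1+2^{-1/2})^q\le8N^{0.93}.$$
**Q.E.D.**

### Part 2

We now define a random model. Put $U=p/(hs^2\log p)$, so that $U\ge p^{\epsilon/2}$ for large $p$. Let $h_0$ and $r_0$ be the largest powers of 8 not exceeding $h$ and $\min(r,\sqrt U)$, respectively. Set
$$d=\left\lfloor\frac{s-7}4\right\rfloor\ge\frac s{14},\qquad a^2=c_0\min\left\{\frac{\log p}n,\ \frac1{h_0r_0d^2}\right\},$$
where $c_0=c_0(\epsilon)\le1/16$ is small.

Divide the assets into groups $\mathcal I,\mathcal J,\mathcal H$, with $|\mathcal I|,|\mathcal J|\in[p/8,p/4]$. Let $\Omega_0$ be block diagonal, with copies of $Q_{h_0}$ on $\mathcal I$, copies of $\tilde Q_{r_0}$ on $\mathcal J$, and the identity on $\mathcal H$. This is possible because the block sizes $h_0$ and $r_0^{4/3}$ are at most $p/8$ for large $p$.

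Let $\mu$ equal $1$ on $\mathcal I$ and $h_0^{-1/2}$ elsewhere. Fix loadings supported on $\mathcal H$, with $B'B=pI$ and $B'\mathbf 1=0$.

Give each $j\in\mathcal J$ a set of $d$ *stubs*, and each $i\in\mathcal I$ a set of $4d$ *sockets*. Given $t\in[-1,1]^{\mathcal J}$, generate links as follows.

1. Each stub of $j$ independently receives the mark $0$, $1$ or $-1$, with probabilities $1/2$, $(1+t_j)/4$ and $(1-t_j)/4$.
2. The stubs with nonzero marks are assigned to distinct sockets uniformly at random.
3. $A_{ij}$ is $a$ times the sum of the marks of the stubs of $j$ assigned to sockets of $i$.

Let $\Omega_A$ be $\Omega_0$ with its $(\mathcal I,\mathcal J)$ and $(\mathcal J,\mathcal I)$ blocks replaced by $-A$ and $-A'$. Its rows have at most $\max(7+4d,\,9+d)\le s$ nonzero entries.

The row and column sums of $|A|$ give $\|A\|\le2da$. Hence
$$\|\Omega_0^{-1/2}(\Omega_A-\Omega_0)\Omega_0^{-1/2}\|\le2da\sqrt{h_0r_0}\le\tfrac12,$$
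and so
$$\tfrac23\Omega_0^{-1}\preceq\Sigma_A:=\Omega_A^{-1}\preceq2\Omega_0^{-1}.\tag{B.1}$$

Since $B'\Omega_A\mu=0$, the optimal direction is $w=\Omega_A\mu$. Put $\theta_0=\mu'\Omega_0\mu$. Then
$$\frac p{2h_0}\le\theta_0\le\frac{13p}{h_0},\qquad \theta=\theta_0-2h_0^{-1/2}\mathbf 1'A\mathbf 1\in\left[\tfrac12\theta_0,\tfrac32\theta_0\right].\tag{B.2}$$
Thus every realization satisfies Assumptions 1–4.

### Part 3

Let $\varphi_A$ be the density of the sample, and let $\bar\varphi_t=\mathbb E_t\varphi_A$ be its average over the links. This is a polynomial in $t$. Write $\partial_v$ for its derivative in direction $v$.

**Lemma B.2.** *If $c_0$ is small and $p$ is large, then for all $t$ and $v$,*
$$\int\frac{(\partial_v\bar\varphi_t)^2}{\bar\varphi_t}\le\frac{\|v\|^2}{64r_0}.$$

**Proof of Lemma B.2.** The constants $C$ in this proof are absolute.

*Step 1: reduction to single links.* Differentiating the law of one stub of $j$ gives one quarter of the difference between the conditional means of $\varphi_A$ given the marks $1$ and $-1$. A configuration conditioned on the mark $\pm1$ is obtained from one conditioned on the mark $0$ by assigning that stub to a uniformly chosen free socket.

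Let $n_j\le d$ count the stubs of $j$ with mark zero, and let $q_i$ be the fraction of the free sockets that belong to $i$. Since the mark zero has probability $1/2$,
$$\partial_v\bar\varphi_t=\mathbb E_t\sum_{i,j}c_{ij}(\varphi_{A+aE_{ij}}-\varphi_{A-aE_{ij}}),\qquad c_{ij}=\tfrac12q_in_jv_j,$$
where $E_{ij}$ is a matrix unit.

At least $2d|\mathcal I|$ sockets are free, so $q_i\le16/p$. Since $\sum_iq_i=1$,
$$\|c\|_F^2\le4d^2\|v\|^2/p.\tag{B.3}$$
By Cauchy–Schwarz, the integral in the lemma is at most the maximum over configurations of
$$\mathcal X=\int\frac{\{\sum_{ij}c_{ij}(\varphi_{A+aE_{ij}}-\varphi_{A-aE_{ij}})\}^2}{\varphi_A}.$$

*Step 2: a tensor expansion.* Fix a configuration. Put $x_i=\Sigma_A^{1/2}e_i$ and $\sigma_{ij}=x_i'x_j$, so that $|\sigma_{ij}|\le4$. After the errors are multiplied by $\Sigma_A^{-1/2}$, their covariance under $A\pm aE_{ij}$ is
$$\{I\mp a(x_ix_j'+x_jx_i')\}^{-1}=I+D_{ij}^\pm.$$
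The Woodbury formula gives
$$D_{ij}^\pm=\frac{a^2\sigma_{jj}x_ix_i'\pm a(1\mp a\sigma_{ij})(x_ix_j'+x_jx_i')+a^2\sigma_{ii}x_jx_j'}{(1\mp a\sigma_{ij})^2-a^2\sigma_{ii}\sigma_{jj}}.\tag{B.4}$$
These matrices have norm at most $Ca<1$.

For two such perturbations $D,\tilde D$, Gaussian integration shows that the product of their likelihood ratios has mean $\det(I-D\tilde D)^{-n/2}$ under $\varphi_A$. Expanding the logarithm of the determinant and grouping terms by cycles gives the classical identity
$$\det(I-D\tilde D)^{-n/2}=\sum_{k\ge0}\frac1{k!}\sum_{\pi\in\mathfrak S_k}(n/2)^{\operatorname{cyc}(\pi)}\operatorname{tr}(P_\pi D^{\otimes k}\tilde D^{\otimes k}).$$
Here $P_\pi$ is the orthogonal matrix that permutes tensor factors, and $\operatorname{cyc}(\pi)$ is the number of cycles of $\pi$.

Define the symmetric matrices
$$T_k=\sum_{ij}c_{ij}\{(D_{ij}^+)^{\otimes k}-(D_{ij}^-)^{\otimes k}\}.$$
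Then $T_0=0$ and $|\operatorname{tr}(P_\pi T_k^2)|\le\|T_k\|_F^2$. Also $\sum_\pi x^{\operatorname{cyc}(\pi)}=(x)_k:=x(x+1)\cdots(x+k-1)$. Hence
$$\mathcal X\le\sum_{k\ge1}\frac{(n/2)_k}{k!}\|T_k\|_F^2.\tag{B.5}$$

*Step 3: bounding the tensors.* We claim that
$$\|T_k\|_F^2\le C^kh_0\|c\|_F^2\left(r_0a^{4k-2}+r_0^{0.93}a^{2k}\right).\tag{B.6}$$

Let $\Sigma_{\mathcal I}$ and $\Sigma_{\mathcal J}$ be the diagonal blocks of $\Sigma_A$. By Schur's theorem, entrywise products of positive semidefinite matrices preserve the semidefinite order and satisfy $\|X\circ Y\|\le\|Y\|\max_iX_{ii}$. With (B.1) and Lemma B.1, this gives
$$\|\Sigma_{\mathcal I}^{\circ l}\|\le C^lh_0,\quad\|\Sigma_{\mathcal J}^{\circ l}\|\le C^lr_0\quad(l\ge1),\qquad\|\Sigma_{\mathcal J}^{\circ l}\|\le C^lr_0^{0.93}\quad(l\ge3).\tag{B.7}$$

Use (B.4) to expand $T_k$ into $4^k$ terms, one for each sequence of choices among $x_ix_i'$, $x_ix_j'$, $x_jx_i'$ and $x_jx_j'$. Consider a term with $u$ mixed choices and $l$ copies of $x_j$ in total. Then $u\le\min(l,2k-l)$. After a rearrangement of tensor coordinates, which preserves the norm, the term is
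$$\sum_{ij}c_{ij}\gamma_{ij}\,x_i^{\otimes(2k-l)}\otimes x_j^{\otimes l}.\tag{B.8}$$
For some integers $k_1,k_2\ge0$ with $k_1+k_2+u=k$, its coefficients are
$$\gamma_{ij}=a^{2k-u}\sigma_{jj}^{k_1}\sigma_{ii}^{k_2}\{\psi(a\sigma_{ij})-(-1)^u\psi(-a\sigma_{ij})\},\qquad \psi(x)=\frac{(1-x)^u}{\{(1-x)^2-a^2\sigma_{ii}\sigma_{jj}\}^k}.$$
Both $\psi$ and its derivative are bounded by $C^k$ on $|x|\le4a$. Therefore
$$|\gamma_{ij}|\le C^ka^{2k-u},\qquad\text{and}\qquad|\gamma_{ij}|\le C^ka^{2k-u+1}|\sigma_{ij}|\ \text{ if $u$ is even}.$$

When $0<l<2k$, the tensors in (B.8) have Gram matrix $\Sigma_{\mathcal I}^{\circ(2k-l)}\otimes\Sigma_{\mathcal J}^{\circ l}$. We bound the squared norm of (B.8) in three cases, using (B.7).

(a) If $3\le l<2k$, then $|\gamma_{ij}|\le C^ka^k$. The bound is $C^kh_0r_0^{0.93}a^{2k}\|c\|_F^2$.

(b) If $l\in\{1,2\}$ and $l<2k$, then $u\le2$, so $|\gamma_{ij}|\le C^ka^{2k-1}$. The bound is $C^kh_0r_0a^{4k-2}\|c\|_F^2$.

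(c) If $l=2k$, then $u=0$. Since $\sum_{i\in\mathcal I}\sigma_{ij}^2\le\|\Sigma_{\mathcal I}\|\sigma_{jj}\le8h_0$, Cauchy–Schwarz gives the bound
$$C^kr_0\sum_j\Big(\sum_ic_{ij}\gamma_{ij}\Big)^2\le C^kh_0r_0a^{4k+2}\|c\|_F^2 .$$
The case $l=0$ is the same with $\mathcal I$ and $\mathcal J$ exchanged.

The triangle inequality over the $4^k$ terms proves (B.6).

*Step 4: summation.* For $0\le x\le1/2$,
$$\sum_{k\ge1}\frac{(n/2)_k}{k!}x^k=(1-x)^{-n/2}-1\le nxe^{nx}.$$
So (B.3), (B.5) and (B.6) yield
$$\mathcal X\le C\|v\|^2\,\frac{h_0d^2na^2}p\left(r_0e^{Cna^4}+r_0^{0.93}e^{Cna^2}\right).$$
Since $na^2\le c_0\log p$ and $a^2\le1/r_0$,
$$r_0\mathcal X\le Cc_0\|v\|^2\left(\frac{r_0^2\,p^{Cc_0/r_0}}U+\frac{r_0^{1.93}p^{Cc_0}}U\right).$$

Choose $c_0$ so that $Cc_0\le\epsilon/60$, and recall that $r_0^2\le U$ and $U\ge p^{\epsilon/2}$. The second fraction is at most $U^{-0.035}p^{\epsilon/60}\le1$. If $r_0\ge\log p$, the first fraction is at most $e$. Otherwise it is at most $(\log p)^2p^{\epsilon/60-\epsilon/2}\le1$ for large $p$. Decreasing $c_0$ once more gives the lemma. **Q.E.D.**

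### Part 4

**Proof of Theorem 2: the network term.**

*Step 1: the optimal hedges cannot be estimated.* Let $G$ be block diagonal, with one copy of $G_{r_0}$ for each block of $\mathcal J$. It has unit rows $g_j'$ and $m_0=|\mathcal J|/r_0$ columns, and $G'G=r_0I$.

Draw $z\sim N(0,I_{m_0})$, put $t_j=\sin(g_j'z)$, and generate $A$ and the data. Define
$$\Psi=G'A'\mathbf 1,\qquad \Lambda=da\sqrt{r_0|\mathcal J|}.$$
Then $\|\Psi\|\le\Lambda$. Since $\mathbb E[(A'\mathbf 1)_j\mid z]=adt_j/2$, and $\mathbb E[Z\sin Z]=e^{-1/2}$ for a standard normal $Z$,
$$\mathbb E\,\Psi'z=\tfrac12e^{-1/2}ad|\mathcal J|\ge0.3\,\Lambda\sqrt{m_0}.$$

We have $\|\partial t/\partial z_k\|^2\le r_0$. By Lemma B.2, the Fisher information about each $z_k$ is therefore at most $1/64$. For any statistic with $\|\hat\Psi\|\le\Lambda$, Gaussian integration by parts and Cauchy–Schwarz give
$$\mathbb E\,\hat\Psi'z=\sum_k\mathbb E\,\frac{\partial}{\partial z_k}\mathbb E[\hat\Psi_k\mid z]\le\frac18\sum_k(\mathbb E\hat\Psi_k^2)^{1/2}\le\frac{\Lambda\sqrt{m_0}}8 .$$
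Subtracting, and using Cauchy–Schwarz again,
$$\mathbb E\|\hat\Psi-\Psi\|^2\ge\Lambda^2/36.\tag{B.9}$$

*Step 2: a good portfolio would estimate them.* Given any rule $\hat w$, put $\check w=\theta_0\hat w/\mu'\hat w$ if $\mu'\hat w>0$, and $\check w=0$ otherwise. Let $\hat\Psi$ be the projection of $G'(\Omega_0\mu-\check w)_{\mathcal J}$ onto the ball of radius $\Lambda$.

Since $\Psi=G'(\Omega_0\mu-w)_{\mathcal J}$, (B.1) and Lemma B.1 imply
$$\|\hat\Psi-\Psi\|^2\le\tfrac32\|\check w-w\|^2_{\Sigma_y}.$$
Write $R=R_\mu(\hat w)$. If $R\le1/2$, then
$$\|\theta\hat w/\mu'\hat w-w\|_{\Sigma_y}^2=\theta\{(1-R)^{-2}-1\}\le8\theta R .$$
With (B.2), this gives
$$\|\hat\Psi-\Psi\|^2\le C\theta_0R+C(\theta-\theta_0)^2/\theta_0.\tag{B.10}$$
If $R>1/2$, (B.10) also holds, because its left side is at most $4\Lambda^2\le2\theta_0$.

The sums of the marks in different blocks of $\mathcal J$ are independent and centered, and each is bounded by $dr_0^{4/3}$. By (B.2),
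$$\mathbb E(\theta-\theta_0)^2/\theta_0\le8\Lambda^2r_0^{1/3}/p=o(\Lambda^2).$$
Combining this with (B.9) and (B.10), for large $p$,
$$\mathbb ER\ge c\,\frac{\Lambda^2}{\theta_0}\ge c\,h_0r_0d^2a^2\ge c\min\left\{1,\ \frac{hrs^2\log p}n,\ \frac{s\sqrt{hp\log p}}n\right\}.$$
The supremum over the model is at least this average. If $\kappa=1$, then $h_0=1$ and $\mu=\mathbf 1$, so the bound also holds for $R_{\mathbf 1}$. **Q.E.D.**

### Part 5

**Proof of Theorem 2: means and loadings.** Take $\Sigma=I$. Both constructions use independent uniform signs. Changing one sign changes the law of the sample by a Kullback–Leibler divergence of $2n\delta^2\le1/2$, with $\delta$ defined below. By Pinsker's inequality, any guess of each sign is wrong with probability at least $1/4$.

*Means.* Put $\delta^2=1/\{4\max(n,\kappa)\}$. Give the first $\lfloor p/2\rfloor$ assets the means $\pm\delta$, and the others the mean $\kappa^{-1/2}$. Let $B$ be supported on the second group, with $B'B=pI$ and $B'\mathbf 1=0$.

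Then $w=\mu$ and $p/(2\kappa)\le\theta\le p/\kappa$, so the assumptions hold. Since $\Sigma_y\succeq I$,
$$2R_\mu(\hat w)\ge\inf_{x\ge0}\frac{\|x\hat w-w\|_{\Sigma_y}^2}\theta\ge\frac{\delta^2}\theta\,\#\{j\le p/2:\hat w_j\mu_j\le0\}.$$
Its expectation is at least $c\min(1,\kappa/n)$.

*Loadings.* For $K\ge1$, put $\delta^2=1/\{4\max(n,K)\}$ and draw $\gamma\in\{\pm\delta\}^K$. Let
$$\mu=\mathbf 1,\qquad B=\sqrt p\,O+\mathbf 1\gamma'/\sqrt p,$$
where $O'O=I$ and $O'\mathbf 1=0$. Then $B'B=pI+\gamma\gamma'$, $\|B'w\|\le1$ and $p/\theta=1+\|\gamma\|^2/(1+p)$, so the assumptions hold.

Let $H$ be the fraction of coordinates in which $-O'\hat w$ does not have the sign of $\gamma$. If $\mathbf 1'\hat w>0$, rescale so that $\mathbf 1'\hat w=\sqrt p$. Then
$$\|\hat w\|_{\Sigma_y}^2\ge1+\|\sqrt p\,O'\hat w+\gamma\|^2\ge1+\|\gamma\|^2H .$$
It follows that
$$2R_\mu\ge1-(1-R_\mu)^2\ge\|\gamma\|^2(H/2-1/p).$$
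If $\mathbf 1'\hat w\le0$, then $R_\mu\ge1$, and the same lower bound on $2R_\mu$ holds. Since $\mathbb EH\ge1/4$, we obtain $\mathbb ER_\mu=\mathbb ER_{\mathbf 1}\ge c\min(1,K/n)$.

When $\kappa=1$, the network term dominates $\kappa/n$, so the construction for the means is not needed for $R_{\mathbf 1}$. Together with Theorem 1, this proves Theorem 2. Corollary 1 follows because the classes increase with $\kappa$. **Q.E.D.**

## Supplement C

**Proof of Corollary 2.** Norms and inner products in this proof are those of $\Sigma_y$. Put $F_-=\max(-F,0)$ and
$$g=w_{\mathbf 1}/\theta_{\mathbf 1},\qquad \hat g=\hat w_{\mathbf 1}/\mathbf 1'\hat w_{\mathbf 1},\qquad v=w_\mu+F_-g,\qquad \hat v=\tilde F\hat w_c .$$
Then $\|v\|=MSR^*$, $\|g\|=\theta_{\mathbf 1}^{-1/2}$ and $F_-\le\sqrt{\theta_{\mathbf 1}\theta_\mu}$. Eventually $\theta_{\mathbf 1},\theta_\mu\ge1/M$.

Theorem 1 gives $|\hat F-F|=O_p(\sqrt{\rho\theta_{\mathbf 1}\theta_\mu})$ and $\|\hat g-g\|=O_p(\sqrt{\rho/\theta_{\mathbf 1}})$. Also $|\tilde F-\hat F-F_-|\le|\hat F-F|+1/n$. Hence $\|\hat v-v\|=O_p(\sqrt\rho)\|v\|$.

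Since $w_\mu=v-F_-g$ and $\langle\hat v,g\rangle=\tilde F/\theta_{\mathbf 1}$,
$$\frac{\mu'\hat v}{\|\hat v\|}=\frac{\langle\hat v,v\rangle}{\|\hat v\|}-\frac{F_-\tilde F}{\theta_{\mathbf 1}\|\hat v\|}.$$
The first term is $\|v\|\{1-O_p(\rho)\}$. The second is $O_p(\rho)\|v\|$, because $F_-\tilde F\le(\hat F-F)^2+F_-/n$. **Q.E.D.**

**Proof of Theorem 3.** Normalize the factors as in Supplement A. The function
$$Q(x)=(b-Bx)'\Omega(b-Bx)+\|x\|^2$$
has minimum $\theta$, attained at $x=\beta$. Let $\hat Q$ be its sample version, without the penalty.

Second moments give $\|\hat b-b\|+\|\hat B-B\|_F=O_p(a_n\sqrt p)$. Lemma 1 and (KL) give $\|\hat\Omega-\Omega\|+\|\hat\Sigma_f-I\|=O_p(a_n)$. So, with probability approaching one, $I/2\preceq\hat\Sigma_f^{-1}\preceq2I$ and
$$|\hat Q(x)-Q(x)|\le\tfrac12\delta_np(1+\|x\|^2)\qquad\text{for all }x.$$
The penalized objective then dominates $Q$, so $\hat\theta_b\ge\theta$. Its value at $\beta$ is at most $\theta+3\delta_np(1+\|\beta\|^2)$. Assumption 4 completes the proof. **Q.E.D.**

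In the last two proofs, an orthogonal transformation of the sample removes the mean. This leaves an $n_0\times p$ matrix $X$ with i.i.d. $N(0,\Sigma)$ rows, where $n_0=n-1$.

**Proof of Theorem 4.** We may assume $s\le cn$. Let $J_j$ be the support of $\Omega e_j$. Regress column $j$ of $X$ on the columns in $J_j\setminus\{j\}$ by least squares. Write the residual as $X\tilde C_j$, where $\tilde C_j$ is supported on $J_j$ and has $j$th entry one. Put
$$\tilde\omega_j=(n_0-|J_j|-1)\,\tilde C_j/\|X\tilde C_j\|^2,\qquad \Delta_j=\tilde\omega_j-\Omega e_j .$$

Given all the other columns, this is a correctly specified Gaussian regression. Thus $\tilde C_j$ has conditional mean $C_j$ and is independent of $\|X\tilde C_j\|^2\sim\tau_j^2\chi^2_{n_0-|J_j|+1}$. It follows that $\Delta_j$ has conditional mean zero.

The inverse Wishart mean gives $\mathbb E\|\tilde C_j-C_j\|_\Sigma^2=\tau_j^2(|J_j|-1)/(n_0-|J_j|)$. The variable $(k-2)/\chi_k^2$ has mean one and variance $2/(k-4)$. Hence $\mathbb E\|\Delta_j\|_\Sigma^2\le Cs/n$.

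If $\Omega_{jk}=0$, then $\Delta_k$ does not involve column $j$, so $\mathbb E\Delta_j'\Sigma\Delta_k=0$. Therefore
$$\mathbb E\Big\|\sum_j\tilde\omega_j-\Omega\mathbf 1\Big\|_\Sigma^2\le s\sum_j\mathbb E\|\Delta_j\|_\Sigma^2\le\frac{Cs^2p}n\le\frac{C\kappa s^2}n\,\theta_{\mathbf 1}.$$
Take $\hat w=\sum_j\tilde\omega_j$ and use $R_{\mathbf 1}\le2\ell$. **Q.E.D.**

**Proof of Theorem 5.** Put $S=X'X/n_0$, $w=\Omega\mathbf 1$, $\theta=\theta_{\mathbf 1}$ and $T=\sum_j\Omega_{jj}^{1/2}$. Then $\sqrt\theta\le T\le\sqrt{p\operatorname{tr}\Omega}$.

Let $\delta=C_1\sqrt{s\log p/n}$, for a large absolute constant $C_1$. We prove the bound $C\delta^2T/\sqrt\theta$, and may assume that it is small. In particular, $\delta\le1/100$.

Let $\mathcal A$ be the set of vectors with at most $2s$ nonzero entries and $\|x\|_\Sigma\le1$. Define $\hat{\mathcal A}$ in the same way with $S$ in place of $\Sigma$. Put $\mathcal T=\operatorname{conv}(\mathcal A\cup\{\pm w/\sqrt\theta\})$.

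We use the matrix deviation inequality of Liaw et al. (2017). For a set $\mathcal T$ in the $\Sigma$-unit ball, $\zeta\sim N(0,\Sigma)$ and $u\ge0$, it states that with probability at least $1-e^{-u^2}$,
$$\sup_{x\in\mathcal T}\big|\|x\|_S-\|x\|_\Sigma\big|\le Cn_0^{-1/2}\Big(\mathbb E\sup_{x\in\mathcal T}\zeta'x+u\Big).$$
Here $\sup_{\mathcal T}\zeta'x$ is the maximum of at most $p^{2s}+1$ chi variables, each with at most $2s$ degrees of freedom. Its mean is at most $C\sqrt{s\log p}$. So the left side is at most $\delta$ with probability at least $1-1/p$. On that event, polarization gives
$$|x'(S-\Sigma)y|\le6\delta\qquad\text{for all }x,y\in\mathcal T.$$

Let $\hat\omega_j$ minimize $x'Sx-2x_j$ over vectors with at most $s$ nonzero entries, and put $\Delta_j=\hat\omega_j-\Omega e_j$. Optimality gives
$$(1-\delta)^2\|\Delta_j\|_\Sigma^2\le\|\Delta_j\|_S^2\le2\Delta_j'(\Sigma-S)\Omega e_j\le12\delta\|\Delta_j\|_\Sigma\,\Omega_{jj}^{1/2}.$$
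Hence $\|\Delta_j\|_S\le14\delta\,\Omega_{jj}^{1/2}$, and $\hat T=\sum_j\|\hat\omega_j\|_S$ lies in $[T/2,2T]$.

It follows that the observable set
$$\mathcal F=\sum_j\hat\omega_j+28\,\delta\,\hat T\operatorname{conv}(\hat{\mathcal A})$$
contains $w$. Since $\hat{\mathcal A}\subset2\mathcal A$, we also have $\mathcal F-w\subset C\delta T\,\mathcal T$.

Let $\hat w$ minimize $x'Sx-2\mathbf 1'x$ over $\mathcal F$, and put $e=\hat w-w$. Then
$$\|e\|_S^2\le2e'(\Sigma-S)w\le C\delta^2T\sqrt\theta,\qquad \|e\|_\Sigma\le\|e\|_S+C\delta^2T .$$
Thus $\ell(\hat w)\le C\delta^2T/\sqrt\theta$ on the event. Its complement has probability at most $1/p\le1/n$, which is absorbed in the bound. **Q.E.D.**
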